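# Sharp Tail Constants of Unbiased and Doubly Robust Estimators for Sub-Gaussian Means with Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Deng bounded the error of the oracle augmented inverse probability weighting (AIPW) estimator at all confidence levels at once. We determine how far such a bound can be shortened. Suppose that the propensity score is at least $\eta$, that the centered outcome regression and the residual are marginally sub-Gaussian with parameters $\nu$ and $\sigma$, and that the estimator is given two working models. We seek the least $v$ such that, when both models are correct, the error is at most $\sqrt{2v\log(C/\epsilon)/n}$ with probability at least $1-\epsilon$ for every $\epsilon$. Among estimators that are unbiased under a correct propensity model, we find this constant exactly at every sample size. Among doubly robust sequences of estimators, with $C$ fixed, it equals $\sigma^2/\eta+\nu^2/(1-\eta)$ if $\eta\le\sigma/(\sigma+\nu)$ and $(\sigma+\nu)^2$ otherwise. This strictly exceeds the semiparametric variance bound. A median of three estimators attains it for every $n$, and AIPW with a balance check attains it in the limit. Under two-sided positivity with $\eta\le1/4$, we also find the constants for the observed and unobserved groups up to universal factors. Both contain a factor $\log(1/\eta)$.

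**Keywords:** augmented inverse probability weighting; double robustness; lower bound; missing data; non-asymptotic

**MSC:** 62G32; 62D10

## 1. Introduction

When outcomes are missing at random [1], their mean can be recovered from a model for the propensity score or from a model for the outcome regression. The augmented inverse probability weighting (AIPW) estimator of Robins et al. [2] uses both. It is consistent if either model is correct [3], and it attains the semiparametric variance bound if both are [2,4].

Wang and Deng [5] studied AIPW in finite samples. Let $\eta$ be a lower bound on the propensity score, and let $\nu$ and $\sigma$ measure the sub-Gaussian tails of the outcome regression and the residual. Using an inequality of Zhang and Lei [6], they bounded the error of the oracle estimator by $\sqrt{2v\log(2/\epsilon)/n}$ for all $\epsilon$, with $v=8(\sigma/\eta+\nu)^2$. For bounded outcomes, they gave constants of order $\eta^{-2}$ and $\eta^{-4}$ for the means in the observed and unobserved groups. They only sketched the sub-Gaussian case for these two groups.

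The order in $\eta$ is known to be improvable in related settings. For bounded outcomes in randomized experiments, Sandoval et al. [7] raised the effective sample size of confidence intervals from $n\eta^2$ to $n\eta$ and proved that this order is optimal. Wang et al. [8] and Mou et al. [9] gave finite-sample lower bounds on the mean squared error with a known propensity score. Ma et al. [10] studied minimax quantiles of the error with missing data. These finite-sample results identify rates rather than exact constants. Devroye et al. [11] showed, with complete data, that requiring one estimator to serve all confidence levels is a real restriction.

In this paper, we find the exact constant for a single estimator serving all levels. As in the finite-sample inequalities of [5], the working models are given, and the error bound is required when both are correct. We obtain the following results.

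- For estimators that are unbiased under a correct propensity model, the least constant at sample size $n$ is the root $v_n$ of an explicit equation (Theorems 1 and 2). The sequence starts at $v_1=(\sigma/\eta+\nu)^2$. AIPW has the constant $v_1$, and no smaller one, at every $n$.
- The sequence decreases to
$$
v_\infty=\begin{cases}\dfrac{\sigma^2}{\eta}+\dfrac{\nu^2}{1-\eta},&\eta\le\dfrac{\sigma}{\sigma+\nu},\\[2mm](\sigma+\nu)^2,&\eta>\dfrac{\sigma}{\sigma+\nu}.\end{cases}\tag{1}
$$
This is the least constant for doubly robust sequences with a fixed prefactor (Theorems 1 and 3). It always exceeds the worst-case efficient variance $\sigma^2/\eta+\nu^2$. In the second case it equals the constant of the complete-data sample mean, so missingness does not lengthen the bound.
- The limit is compatible with exact double robustness and with first-order equivalence to AIPW (Theorem 4).
- Under two-sided positivity with $\eta\le1/4$, the least constants for the two groups are determined up to universal factors (Theorem 5). The mean in the observed group is harder than the population mean by at least a factor of order $\log(1/\eta)$.

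To our knowledge, these constants are new. The lower bounds use changes of measure in the tradition of Bahadur [12].

## 2. Notations

### 2.1. Missingness at Random

We observe $n$ independent copies of $(Z,ZY,X)$, where $Z=1$ means that $Y$ is observed. Write
$$
e(x)=P(Z=1\mid X=x),\quad m(x)=E(Y\mid X=x),\quad \tau=E(Y),\quad \tau_z=E(Y\mid Z=z).
$$
We write $W\in SG(\kappa)$ if $E\exp(\lambda W)\le\exp(\lambda^2\kappa^2/2)$ for all real $\lambda$. Fix $0<\eta<1$ and $\sigma,\nu>0$.

**Assumption 1** (Missingness at random). $Z\perp\!\!\!\perp Y\mid X$.

**Assumption 2** (Positivity). $e(X)\ge\eta$, *where $\eta$ is known.*

**Assumption 3** (Marginal sub-Gaussianity). $m(X)-\tau\in SG(\nu)$ *and* $Y-m(X)\in SG(\sigma)$.

Let $\mathcal P$ be the class of laws satisfying these assumptions. The upper bounds below allow any covariate space, and the lower bounds need only one real covariate. The bound in [5] is expressed through the moment norm $\|W\|_G=\sup_{j\ge1}\{EW^{2j}/(2j-1)!!\}^{1/(2j)}$, which is related to our parameters as follows.

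**Lemma 1.**

*(i) Let $W\in SG(\kappa)$ and $W'\in SG(\kappa')$. Then $W+W'\in SG(\kappa+\kappa')$, and $W+W'\in SG(\sqrt{\kappa^2+\kappa'^2})$ under independence. Moreover, $EW^2\le\kappa^2$, $E\exp\{W^2/(4\kappa^2)\}\le\sqrt2$, and $P(|W|>t)\le2\exp\{-t^2/(2\kappa^2)\}$.*

*(ii) If $\|W\|_G\le\kappa$, then $W-EW\in SG(\sqrt2\kappa)$. If $W$ is also symmetric, then $W\in SG(\kappa)$.*

**Proof.** Part (i) is standard ([13], Chapter 2). For (ii), a series expansion gives $E\cosh(\lambda W)\le\exp(\lambda^2\kappa^2/2)$, which settles the symmetric case. In general, Jensen's inequality gives
$$
E\exp\{\lambda(W-EW)\}\le E\exp(\lambda W)\,E\exp(-\lambda W)\le\{E\cosh(\lambda W)\}^2.\qquad\square
$$

### 2.2. Working Models and Tail Constants

An estimator may use the data, independent randomization, and two fixed working models $\pi(x)\in[\eta,1]$ and $\mu(x)$. Put $\pi_i=\pi(X_i)$, $\mu_i=\mu(X_i)$, $R_i=Y_i-\mu_i$ and $\bar\mu=n^{-1}\sum_i\mu_i$. The AIPW estimator is
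$$
\widehat\tau^*=\bar\mu+\frac1n\sum_{i=1}^n\frac{Z_iR_i}{\pi_i}.
$$

The following definitions refer to all laws satisfying Assumptions 1 and 2 with $E|Y|+E|\mu(X)|<\infty$.

- An estimator is *design-unbiased* if it is unbiased whenever $\pi=e$.
- It is *exactly doubly robust* if it is unbiased whenever $\pi=e$ or $\mu=m$.
- A sequence of estimators is *doubly robust* if it is consistent whenever $\pi=e$ or $\mu=m$.

Some such requirement is needed, since otherwise one could report $\bar\mu$ and ignore the outcomes.

We say that $T$ has *tail constant $v$ with prefactor $C$* if, for every law in $\mathcal P$ and with $(\pi,\mu)=(e,m)$,
$$
P\left(\sqrt n\,|T-\tau|>t\right)\le C\exp\left(-\frac{t^2}{2v}\right),\quad\forall\,t>0.\tag{2}
$$
Equivalently, $|T-\tau|\le\sqrt{2v\log(C/\epsilon)/n}$ with probability at least $1-\epsilon$, for every $\epsilon$.

We will use rejection sampling to equalize the propensity scores. With independent uniform variables $U_i$ on $[0,1]$, let
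$$
S_i=Z_i\,1\{U_i\le\eta/\pi_i\},\qquad N=\sum_{i=1}^nS_i.
$$
Then $E(S_i/\eta\mid X_i,Y_i,Z_i)=Z_i/\pi_i$. If $\pi=e$, then $S_i$ is Bernoulli$(\eta)$ and independent of $(X_i,Y_i)$.

Let $\bar\mu_1$ and $\bar R_1$ be averages over the units with $S_i=1$, and let $\bar\mu_0$ be the average of $\mu_i$ over the others. An empty average of the $\mu_i$ is set to $\bar\mu$, and an empty average of the $R_i$ to zero.

## 3. Construction of Lower Bounds for the Mean Outcome

### 3.1. The Optimal Constants

For $s\in[0,1]$ and $v>0$, define
$$
g(s,v)=\min_{0\le a\le1}\left[\sqrt{v\{s+(1-s)a^2\}}-\nu a\right].\tag{3}
$$
This function is continuous, and it is concave and nondecreasing in $s$. For $s>0$ it increases strictly to infinity in $v$. Taking $a=1$ shows that $g\le0$ when $v\le\nu^2$.

The bracket in (3) is convex in $a$, and its derivative at $a=1$ is $(1-s)\sqrt v-\nu$. Minimizing gives, for $v\ge\nu^2$,
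$$
g(s,v)=\begin{cases}\sqrt{s\{v-\nu^2/(1-s)\}},&(1-s)\sqrt v\ge\nu,\\ \sqrt v-\nu,&(1-s)\sqrt v<\nu.\end{cases}\tag{4}
$$
Let $B_n$ be Binomial$(n,\eta)$. Define $v_n$ and $v_\infty$ as the unique roots in $(\nu^2,\infty)$ of
$$
E\,g(B_n/n,v_n)=\sigma,\qquad g(\eta,v_\infty)=\sigma.\tag{5}
$$
Substitution in (4) gives $v_1=(\sigma/\eta+\nu)^2$ and Formula (1).

An average of $n+1$ Bernoulli variables is the mean of its leave-one-out averages. By concavity, $Eg(B_n/n,v)$ is therefore nondecreasing in $n$, and it converges to $g(\eta,v)$. Hence $v_n\downarrow v_\infty$. Finally,
$$
v_\infty>\sigma^2/\eta+\nu^2.\tag{6}
$$
This is clear in the first case of (1). In the second case, the difference is $\sigma\{2\nu-(1-\eta)\sigma/\eta\}>\sigma\nu$.

### 3.2. Least Favorable Laws

Let $\xi$ and $\xi'$ be uniform random signs, and let $V$ satisfy $P(V\ge y)=\exp(-y^2/2)$ for $y\ge0$. Take the three variables to be independent, and put $J_y=y\,1\{V\ge y\}$. Then
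$$
EJ_y^{2j}=y^{2j}\exp(-y^2/2)\le(2j)^j\exp(-j)\le(2j-1)!!.
$$
The last step holds because concavity gives $\sum_{i=1}^j\log(2i-1)\ge\frac12\int_0^{2j}\log x\,dx$. Thus $\xi J_y$ and $\xi'J_y$ have moment norm at most one and belong to $SG(1)$.

In this subsection the working models are $\pi\equiv\eta$ and $\mu(x)=x$. The indicator $Z$ is Bernoulli$(\eta)$ and independent of $(X,Y)$, so $N=\sum_iZ_i$. For $c>0$ and $a\in[0,1]$, define
$$
\begin{aligned}
P_{a,c}:&\quad X=\nu(\xi J_{ac}-ac),&&Y=X+\sigma\xi'J_c;\\
Q_c:&\quad X=0,&&Y=\sigma c.
\end{aligned}
$$
The law $P_{a,c}$ belongs to $\mathcal P$, both working models are correct under it, and its mean is $-\nu ac$. Under $Q_c$, only the propensity model is correct, and the mean is $\sigma c$.

**Lemma 2.** *If $T$ satisfies (2), then for all $c,u>0$,*
$$
Q_c\{T>c\,g(N/n,v)+u\}\le(n+1)\,4^nC\exp\left(-\frac{nu^2}{2v}\right).\tag{7}
$$

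**Proof.** Fix $k\in\{0,\dots,n\}$ and put $s=k/n$. Let $a$ attain the minimum in (3), and write $h=s+(1-s)a^2$. Since $a\le1$, the event $V\ge c$ implies $V\ge ac$. Therefore,
$$
P_{a,c}(X=0)\ge\tfrac12\exp(-a^2c^2/2),\qquad P_{a,c}(X=0,Y=\sigma c)\ge\tfrac14\exp(-c^2/2).
$$
Consider any sample that is possible under $Q_c$ and has $k$ observed outcomes. Its probability under $P_{a,c}$ is at least $4^{-n}\exp(-nc^2h/2)$ times its probability under $Q_c$.

On the event $\{N=k,\ T>c\,g(s,v)+u\}$, we have $T+\nu ac>c\sqrt{vh}+u$. By (2), the $P_{a,c}$-probability of this event is at most
$$
C\exp\left\{-\frac{n(c\sqrt{vh}+u)^2}{2v}\right\}\le C\exp\left(-\frac{nc^2h}{2}-\frac{nu^2}{2v}\right).
$$
Its $Q_c$-probability is thus at most $4^nC\exp\{-nu^2/(2v)\}$. Summing over $k$ gives (7). $\square$

The right side of (7) does not depend on $c$. Letting $c$ grow gives three lower bounds.

**Theorem 1.** *Under Assumptions 1–3, the following statements hold for every finite prefactor $C$.*

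*(a) At any sample size $n$, a design-unbiased estimator satisfying (2) has $v\ge v_n$.*

*(b) Suppose that a sequence of estimators is consistent whenever $\pi=e$ and satisfies (2) for all large $n$ with the same $v$ and $C$. Then $v\ge v_\infty$.*

*(c) At any sample size, if AIPW satisfies (2), then $v\ge v_1$. It does satisfy (2) with $v=v_1$ and $C=2$.*

**Proof.** (a) Under $Q_c$ we have $ET=\sigma c$. Integrating (7) over $u$ shows that $c\{\sigma-Eg(B_n/n,v)\}$ is bounded above uniformly in $c$. Hence $Eg(B_n/n,v)\ge\sigma$, which means $v\ge v_n$.

(b) Fix $c$, and fix $u$ with $u^2>2v\log4$. The right side of (7) tends to zero as $n\to\infty$. Under $Q_c$, we have $T\to\sigma c$ and $N/n\to\eta$ in probability. Thus $\sigma c\le c\,g(\eta,v)+u$. Letting $c\to\infty$ gives $g(\eta,v)\ge\sigma$.

(c) Under $Q_c$, the event $N=n$ has probability $\eta^n$, and on it $\widehat\tau^*=\sigma c/\eta$. Suppose that $\sigma/\eta>g(1,v)=\sqrt v-\nu$. Then (7) with $u=c\{\sigma/\eta-g(1,v)\}/2$ fails for large $c$. This proves $v\ge v_1$.

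For the converse, let $(\pi,\mu)=(e,m)$. Jensen's inequality gives
$$
E\exp(\lambda Z_iR_i/\pi_i)\le E\exp(\lambda S_iR_i/\eta)\le\exp\{\lambda^2\sigma^2/(2\eta^2)\}.
$$
By Lemma 1, each centered summand of AIPW belongs to $SG(\sigma/\eta+\nu)$, and (2) follows. $\square$

The laws $P_{a,c}$ satisfy $\|m(X)-\tau\|_G\le\nu$ and $\|Y-m(X)\|_G\le\sigma$. These are the two norms that enter the derivation in [5]. The lower bounds are therefore unchanged if Assumption 3 is stated with these norms. By Lemma 1(ii), the upper bounds in Theorems 1–4 then hold with doubled constants.

## 4. Construction of Optimal Estimators for the Mean Outcome

### 4.1. Design-Unbiased Estimation

For $v>\nu^2$, let
$$
b(s,v)=\min\{1,(1-s)\sqrt v/\nu\}\in[1-s,1].
$$
Checking the two cases of (4) shows that, for $0<s<1$,
$$
\frac{b^2\nu^2}{1-s}+\frac{\{(1-b)\nu+g\}^2}{s}=v,\tag{8}
$$
where $b$ and $g$ are evaluated at $(s,v)$. For a weight function $w\ge0$, define
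$$
T(v,w)=b\,\bar\mu_0+(1-b)\,\bar\mu_1+w(N/n)\,\bar R_1,\qquad b=b(N/n,v).
$$

**Lemma 3.** *Suppose that $\sigma w(s)\le g(s,v)$ for all $s$. Under Assumptions 1–3 with $(\pi,\mu)=(e,m)$, we have $\sqrt n\{T(v,w)-\tau\}\in SG(\sqrt v)$.*

**Proof.** Condition on $S_1,\dots,S_n$, which leaves the law of the pairs $(X_i,Y_i)$ unchanged. Suppose first that $0<N<n$. A unit with $S_i=0$ contributes $b(\mu_i-\tau)/(n-N)$ to the error. A unit with $S_i=1$ contributes $\{(1-b)(\mu_i-\tau)+wR_i\}/N$. By Lemma 1 and (8), the squared sub-Gaussian parameters of these independent terms sum to at most
$$
\frac{b^2\nu^2}{n-N}+\frac{\{(1-b)\nu+\sigma w\}^2}{N}\le\frac vn.
$$
For $N=0$, the sum is $\nu^2/n\le v/n$. For $N=n$, it is $\{\nu+\sigma w(1)\}^2/n\le v/n$. $\square$

**Theorem 2.** *Let $w_n(s)=g(s,v_n)/\sigma$. For every $n$, the estimator $T(v_n,w_n)$ is design-unbiased. Under Assumptions 1–3, it has tail constant $v_n$ with prefactor 2. Hence $v_n$ is the least tail constant of a design-unbiased estimator.*

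**Proof.** If $\pi=e$, then since $w_n(0)=0$,
$$
E\{T(v_n,w_n)\mid S_1,\dots,S_n\}=E\mu(X)+w_n(N/n)\,E\{Y-\mu(X)\}.
$$
Equation (5) gives $Ew_n(N/n)=1$, so the estimator is unbiased. Lemma 3 gives the tail bound, and Theorem 1(a) gives optimality. $\square$

Averaging over the $U_i$ removes the randomization and preserves both properties, by Jensen's inequality.

As $\nu\to0$, the constant tends to $n\sigma^2/(E\sqrt{B_n})^2$, and the sum of the selected residuals is divided by $\sqrt N\,E\sqrt{B_n}$. This is approximately the geometric mean of the Horvitz–Thompson denominator $n\eta$ and the Hájek denominator $N$. Khan and Ugander [14] studied affine combinations of the two.

### 4.2. Doubly Robust Estimation

The estimator of Theorem 2 depends on $\sigma/\nu$ and need not be doubly robust. Taking a median removes both drawbacks. Define
$$
\widehat R=\frac{\sum_iS_iR_i}{\max(N,n\eta)},\qquad \widetilde\tau=\operatorname{median}\left\{\bar\mu,\ \bar\mu+\widehat R,\ \bar\mu_0+\widehat R\right\}.
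$$
The first entry is outcome regression, and the second is a version of AIPW. The third averages predictions and residuals over disjoint sets, as in prediction-powered inference [15]. Testa et al. [16] used a related clipping of the AIPW correction for a different purpose.

**Theorem 3.** *The sequence $\widetilde\tau$ is doubly robust and does not use $\sigma$ or $\nu$. Under Assumptions 1–3, it has tail constant $v_\infty$ with prefactor 4 for every $n$. Hence $v_\infty$ is the least tail constant of a doubly robust sequence with a fixed prefactor.*

**Proof.** If $\pi=e$, then $\bar\mu$ and $\bar\mu_0$ converge to $E\mu(X)$, and $\widehat R$ converges to $\tau-E\mu(X)$. So the last two entries converge to $\tau$. If $\mu=m$, then $E(S_iR_i)=0$ and $\widehat R\to0$, so the first two entries converge to $\tau$. In both cases the median is consistent.

Let $w(s)=\min(1,s/\eta)$, so that $\widehat R=w(N/n)\bar R_1$. The function $g(\cdot,v_\infty)$ is concave and nondecreasing, with values $0$ at $0$ and $\sigma$ at $\eta$. Thus $\sigma w\le g(\cdot,v_\infty)$, and Lemma 3 applies to $T=T(v_\infty,w)$.

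Since $b\in[1-N/n,1]$, the value $T$ lies between $\bar\mu+\widehat R$ and $\bar\mu_0+\widehat R$. The median is the point of this interval nearest to $\bar\mu$, so it lies between $\bar\mu$ and $T$. Therefore,
$$
|\widetilde\tau-\tau|\le\max\{|\bar\mu-\tau|,\ |T-\tau|\}.
$$
Both $\bar\mu$ and $T$ satisfy (2) with $v=v_\infty$ and $C=2$. A union bound and Theorem 1(b) complete the proof. $\square$

### 4.3. Exact Double Robustness and First-Order Equivalence

The median need not be unbiased or efficient. We now retain both properties, at the cost of a vanishing addition to $v_\infty$.

Put $\omega_i=Z_i/\pi_i-1$ and $\gamma=\eta^{-1}\sqrt{\log(n)/n}$. Let $\mathcal A$ be the event that the weights pass the balance check
$$
\left|\frac1n\sum_i\omega_i\right|\le\gamma,\qquad\left|\frac1n\sum_i\omega_i(\mu_i-\bar\mu)\right|\le\gamma\left\{\frac1n\sum_i(\mu_i-\bar\mu)^2\right\}^{1/2}.
$$
Let $P_\pi$ denote probability with the covariates fixed and the $Z_j$ independent Bernoulli$(\pi_j)$. Define
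$$
p_i=P_\pi(\mathcal A\mid Z_i=1),\qquad \check\tau=\bar\mu+\frac{1_{\mathcal A}}{n}\sum_{i=1}^n\frac{Z_iR_i}{\pi_ip_i}.
$$
Balance checks of this kind are used in rerandomization [17], and conditional inclusion probabilities are used in survey sampling [18].

**Theorem 4.** *Let $n\ge8$ and $\gamma\le1$. The estimator $\check\tau$ is exactly doubly robust. As a sequence, it is doubly robust and satisfies $\sqrt n(\check\tau-\widehat\tau^*)\to_p0$ whenever $\pi=e$. Under Assumptions 1–3, it has tail constant*
$$
v_\infty+K\{\log(n)/n\}^{1/4}
$$
*with prefactor 5, where $K$ depends only on $\eta$, $\sigma$ and $\nu$.*

**Proof.** Hoeffding's inequality gives $P_\pi(\mathcal A^c)\le4\exp(-2n\eta^2\gamma^2)=4n^{-2}$. The conditions on $n$ imply $n^2\eta\ge8$, so $1-p_i\le4/(n^2\eta)\le1/2$. Consequently,
$$
|\check\tau-\widehat\tau^*|\le\frac{8}{n^2\eta^2}\cdot\frac1n\sum_i|R_i|\quad\text{on }\mathcal A,\qquad\check\tau=\bar\mu\quad\text{on }\mathcal A^c.\tag{9}
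$$
If $\pi=e$, then $\mathcal A$ has probability tending to one, and (9) gives first-order equivalence and consistency. If $\mu=m$, then both $\widehat\tau^*$ and $\bar\mu$ are consistent, and so is $\check\tau$.

For unbiasedness, first let $\pi=e$. Given all $(X_j,Y_j)$, the variable $1_{\mathcal A}Z_i$ has mean $\pi_ip_i$, so $\check\tau$ has conditional mean $n^{-1}\sum_iY_i$. If instead $\mu=m$, then each $R_i$ has mean zero given all $(X_j,Z_j)$.

For the tail bound, let $(\pi,\mu)=(e,m)$ and $v=v_\infty$. Put $D_i=\mu_i-\tau$ and $\psi_i=D_i+Z_iR_i/\pi_i$, so that $\widehat\tau^*-\tau=\bar\psi$. Fix $L\ge1$ and $x=\sqrt{2L/n}$. The constant $K$ may change from line to line.

*Step 1: moderate deviations.* By (6), $E\psi_i^2\le\nu^2+\sigma^2/\eta\le v$. Also, $\psi_i\in SG(\sqrt{v_1})$ by the proof of Theorem 1(c). Taylor expansion for $|\lambda|\le1$ and the sub-Gaussian bound for $|\lambda|>1$ give
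$$
\log E\exp(\lambda\psi_i)\le\lambda^2v/2+K|\lambda|^3.
$$
Chernoff's bound with $\lambda=\pm x/\sqrt v$ shows that, with probability at least $1-2\exp(-L)$,
$$
|\bar\psi|\le\sqrt v\,x+Kx^2.\tag{10}
$$

*Step 2: large deviations.* Let $b=b(\eta,v)$, and set
$$
A_0=\frac{b\nu}{1-\eta},\quad A_1=\frac{(1-b)\nu+\sigma}{\eta},\quad\beta=\frac b{1-\eta}-1,\quad\alpha=\frac{v-A_0^2}{2}.
$$
Identity (8) reads $(1-\eta)A_0^2+\eta A_1^2=v$. We claim that
$$
E\exp\{\lambda\psi_i-\omega_i(\lambda\beta D_i+\lambda^2\alpha)\}\le\exp(\lambda^2v/2).\tag{11}
$$
The exponent is affine in $Z_i/\pi_i$. By Jensen's inequality, it suffices to prove (11) with $S_i/\eta$ in its place. The exponent then equals
$$
\frac{\lambda bD_i}{1-\eta}+\lambda^2\alpha\quad\text{if }S_i=0,\qquad\frac{\lambda\{(1-b)D_i+R_i\}}{\eta}-\frac{1-\eta}{\eta}\lambda^2\alpha\quad\text{if }S_i=1.
$$
By Lemma 1, the logarithms of the two conditional expectations are at most $\lambda^2(A_0^2/2+\alpha)$ and $\lambda^2\{A_1^2/2-(1-\eta)\alpha/\eta\}$. Both equal $\lambda^2v/2$, which proves (11).

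Write $\Delta_0=n^{-1}\sum_i\omega_i$ and $\Delta_1=n^{-1}\sum_i\omega_iD_i$. Apply Chernoff's bound to (11) with $\lambda=\pm x/\sqrt v$. With probability at least $1-2\exp(-L)$,
$$
|\bar\psi|\le\sqrt v\,x+K|\Delta_1|+Kx|\Delta_0|.\tag{12}
$$

*Step 3: combining the bounds.* Let $H^2=n^{-1}\sum_i(D_i^2+R_i^2)$. Lemma 1 and Cauchy–Schwarz give
$$
E\exp\left\{\frac{D_i^2+R_i^2}{8(\sigma^2+\nu^2)}\right\}\le\sqrt2.
$$
Hence $H\le K(1+x)$ with probability at least $1-\exp(-L)$. On $\mathcal A$, we have $|\Delta_0|\le\gamma$ and $|\Delta_1|\le2\gamma H$.

Use (10) if $x\le\sqrt\gamma$, and (12) otherwise. In either case, $|\bar\psi|\le(\sqrt v+K\sqrt\gamma)x$ on $\mathcal A$, outside the stated exceptional events. The difference in (9) is at most $Kn^{-2}(1+x)\le K\sqrt\gamma\,x$, since $x\ge n^{-1/2}$ and $\gamma\ge n^{-1/2}$.

On $\mathcal A^c$ the error is $|\bar\mu-\tau|$, which exceeds $\sqrt v\,x$ with probability at most $2\exp(-L)$. Altogether,
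$$
P\left\{|\check\tau-\tau|>(\sqrt v+K\sqrt\gamma)\sqrt{2L/n}\right\}\le5\exp(-L).
$$
This inequality is trivial for $L<1$, so the theorem follows. $\square$

By Theorems 1(a) and 4, the optimal tail constant of exactly doubly robust estimators also converges to $v_\infty$.

## 5. Mean Outcomes in the Observed and Unobserved Groups

In this section $\eta\le1/4$, and both $e$ and $\pi$ take values in $[\eta,1-\eta]$. The definitions of Section 2.2 apply under this restriction, with $\tau_z$ in place of $\tau$. Put
$$
\ell=\log(1/\eta),\qquad r_1=\eta,\qquad r_0=\eta^2,\qquad\Gamma_z=\ell\left(\frac{\nu^2}{\eta}+\frac{\sigma^2}{r_z}\right).
$$
Fix $z\in\{0,1\}$ and let $G_i=1\{Z_i=z\}$. Let $F_i=Z_i$ if $z=1$, and $F_i=Z_i\,1\{U_i\le\eta(1-\pi_i)/\pi_i\}$ if $z=0$.

When $\pi=e$, we have $P(F_i=1)\ge r_z$, and the law of $(X_i,Y_i)$ given $F_i=1$ is that of $(X,Y)$ given $Z=z$. For $z=0$, this follows from $P(F_i=1\mid X_i,Y_i)=\eta\{1-e(X_i)\}$. Define
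$$
\widetilde\tau_z=\bar\mu+\frac{\sum_iG_i(\mu_i-\bar\mu)}{\max(\sum_iG_i,\,n\eta)}+\frac{\sum_iF_iR_i}{\max(\sum_iF_i,\,nr_z)}.
$$

**Theorem 5.** *Suppose that Assumptions 1–3 hold, $\eta\le1/4$, and $e(X)\le1-\eta$.*

*(a) The sequence $\widetilde\tau_z$ is doubly robust. It has tail constant $218\,\Gamma_z$ with prefactor 7 for every $n$.*

*(b) If a sequence is consistent for $\tau_z$ whenever $\pi=e$, and has tail constant $v$ with a fixed prefactor for all large $n$, then $v\ge\Gamma_z/6$.*

*If Assumption 3 is replaced by $|Y|\le M$, the same statements hold with $36M^2/r_z$ in (a) and $M^2/(23r_z)$ in (b).*

**Proof.** (a) The sum of the first two terms of $\widetilde\tau_z$ converges to $E\{\mu(X)\mid Z=z\}$. The last term converges to $E\{Y-\mu(X)\mid Z=z\}$ if $\pi=e$. It also does so if $\mu=m$, because both quantities are then zero. This proves double robustness.

Next, let $W\in SG(\kappa)$ and let $\mathcal B$ be an event of probability at least $\eta$. Lemma 1 gives
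$$
E[\exp\{W^2/(4\kappa^2)\}\mid\mathcal B]\le\sqrt2/\eta\le\exp(2\ell).
$$
By Jensen's inequality, $E[\exp\{W^2/(8\ell\kappa^2)\}\mid\mathcal B]\le3$. Hence
$$
E(W^{2j}\mid\mathcal B)\le3\,j!\,(8\ell\kappa^2)^j\le(2j-1)!!\,(24\ell\kappa^2)^j.
$$
Thus $|E(W\mid\mathcal B)|\le5\kappa\sqrt\ell$. By Lemma 1(ii), $W-E(W\mid\mathcal B)$ belongs to $SG(7\kappa\sqrt\ell)$ conditionally on $\mathcal B$. We apply these facts with $\mathcal B=\{Z=z\}$.

Let $(\pi,\mu)=(e,m)$ and $h=\min\{1,\sum_iG_i/(n\eta)\}$. Then
$$
\widetilde\tau_z-\tau_z=\frac{\sum_iG_i(\mu_i-\tau_z)}{\max(\sum_iG_i,n\eta)}+\frac{\sum_iF_iR_i}{\max(\sum_iF_i,nr_z)}+(1-h)(\bar\mu-\tau)+(1-h)(\tau-\tau_z).
$$
Let $L>0$ and $x=\sqrt{2L/n}$. Condition on the indicators in each of the first two terms, and use $k/\max(k,y)^2\le1/y$. The first three terms are then bounded in absolute value by
$$
7\nu\sqrt{\ell/\eta}\,x,\qquad7\sigma\sqrt{\ell/r_z}\,x,\qquad\nu x,
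$$
each with failure probability at most $2\exp(-L)$.

The binomial Chernoff bound gives $1-h\le x/\sqrt\eta$ with failure probability at most $\exp(-L)$. Also, $|\tau-\tau_z|\le5\nu\sqrt\ell$. The total is at most
$$
\sqrt\ell\,(13\nu/\sqrt\eta+7\sigma/\sqrt{r_z})\,x\le\sqrt{218\,\Gamma_z}\,x.
$$
If $|Y|\le M$, Hoeffding's lemma replaces the four bounds by $Mx/\sqrt\eta$, $2Mx/\sqrt{r_z}$, $Mx$ and $2Mx/\sqrt\eta$. Their sum is at most $6Mx/\sqrt{r_z}$.

(b) Take $c=\sqrt{2\ell}$, so that $P(V\ge c)=\eta$. Define a law $P$ by
$$
X=\nu\xi J_c,\qquad Y=X+\sigma\xi'J_c,\qquad P(Z=z\mid X,Y)=\begin{cases}1-\eta,&X\ne0,\\ \eta,&X=0.\end{cases}
$$
It satisfies the assumptions, with $\tau_z=0$ and $P(X\ne0\mid Z=z)=1/2$. Give the estimator the true models under $P$.

Let $Q$ be any law with the same propensity score and $\tau_z(Q)>d>0$. Let $\mathrm{KL}(Q\|P)$ be the divergence between the laws of one observation. The data-processing inequality gives
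$$
n\,\mathrm{KL}(Q\|P)\ge Q(T>d)\log\frac1{P(T>d)}-\log2.
$$
Consistency gives $Q(T>d)\to1$, and the tail bound gives $P(T>d)\le C\exp\{-nd^2/(2v)\}$. Letting $n\to\infty$ and then $d\uparrow\tau_z(Q)$ yields Bahadur's bound
$$
v\ge\frac{\tau_z(Q)^2}{2\,\mathrm{KL}(Q\|P)}.
$$

We use two choices of $Q$. Fixing $\xi=1$ gives $\tau_z(Q)=\nu c/2$ and divergence $\eta\log2$. Fixing $\xi'=1$ instead gives $\tau_z(Q)=\sigma c/2$ and divergence $P(X\ne0,Z=1)\log2\le r_z\log2$. Averaging the two resulting bounds gives $v\ge\Gamma_z/(8\log2)\ge\Gamma_z/6$.

For bounded outcomes, replace both $\nu c$ and $\sigma c$ by $M/2$. The second choice gives $v\ge M^2/(32r_z\log2)\ge M^2/(23r_z)$. $\square$

For bounded outcomes, the orders $\eta^{-2}$ and $\eta^{-4}$ in [5] can therefore be lowered to $\eta^{-1}$ and $\eta^{-2}$, and no further.

## 6. Numerical Comparison

Table 1 evaluates the formulas for the population mean. The first column of constants comes from [5] and is stated in moment norms. When the centered regression and the residual are symmetric with moment norms at most one, the bounds in the first three columns all apply.

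**Table 1.** Constants for $\sigma=\nu=1$.

| $\eta$ | Bound in [5] | AIPW, $v_1$ | Doubly robust optimum, $v_\infty$ | Worst-case efficient variance |
|---|---|---|---|---|
| 0.05 | 3528 | 441 | 21.05 | 21 |
| 0.10 | 968 | 121 | 11.11 | 11 |
| 0.25 | 200 | 25 | 5.33 | 5 |
| 0.50 | 72 | 9 | 4 | 3 |

A better analysis of AIPW can reach $v_1$ but nothing smaller. The remaining gain, of order $1/\eta$ here, requires a different estimator.

## 7. Discussion: Relation to Causal Inference

Under unconfoundedness, the results apply to the mean of either potential outcome. Taking the other potential outcome to be zero transfers the lower bounds to the average causal effect. In the same way, the case $z=0$ of Theorem 5 gives a lower bound for the effect on the treated.

The gap in (6) has a simple interpretation. Direct maximization gives
$$
v_\infty=\max_{0\le\rho\le1}\left\{(\nu+\rho\sigma)^2+(1-\rho^2)\sigma^2/\eta\right\}.
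$$
The expression in braces is the efficient variance when $e\equiv\eta$, the covariate is the prediction, and the prediction and residual are jointly normal with correlation $\rho$. A correct regression forces $\rho=0$. However, marginal sub-Gaussianity allows large predictions and large residuals to occur on the same rare event. For a bound at all levels, this costs as much as the worst correlation.

The results have three limitations. First, the lower bounds in Theorem 1 come from far tails and concern bounds valid for all $\epsilon$. They do not contradict the normal approximation at a fixed $\epsilon$.

Second, the upper bounds concern given working models and do not cover cross-fitting. Some outside information on the regression is necessary here. No outcome is observed with probability $(1-\eta)^n$ when $e\equiv\eta$, and $\tau$ is unrestricted, so an estimator using the data alone has no finite tail constant.

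Third, the numerical factors in Theorem 5 are not sharp, and the exact finite-sample constant under exact double robustness remains open.
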